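\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Thresh}{Thresh}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf The Exact Incoherence Threshold for Inverse Problems\\ Using Generative Models with Sparse Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
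\maketitle

\begin{abstract}
A signal outside the range of a generative network is often modeled as a network output plus a sparse innovation. Projection-based algorithms for this model assume that the two parts are $\mu$-incoherent for a small $\mu$. We ask how large $\mu$ can be. For convex objectives with restricted condition number $\kappa<2$, accessed through their values and gradients, we show that the threshold is the curve
\[
\mu^2=\Big(1-\frac{\kappa}{2}\Big)\Big(1-\frac{\kappa}{3+2\sqrt2}\Big).
\]
Specifically, (a) below the curve, a new algorithm converges linearly, at a rate independent of all dimensions, using an approximate projection oracle for the network; and (b) above the curve, stable recovery takes superpolynomially many oracle calls for every algorithm, even with exact projections onto a shallow ReLU network. For a fully observed signal the threshold is $\mu=\sqrt{\sqrt2-1}\approx0.644$, although the decomposition is unique for every $\mu<1$.
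\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A generative network $G:\R^k\to\R^n$ can serve as the prior in an ill-posed inverse problem: one minimizes a data-fidelity objective $F$ over $\mathrm{Range}(G)$~\cite{bora}. Real signals rarely lie exactly in this range. A remedy~\cite{dhar} is to allow an innovation that is $l$-sparse in a known orthonormal basis $B$, and to solve
\begin{equation}\label{eq:problem}
\min\ F(u+v)\qquad\text{s.t.}\qquad u\in\mathrm{Range}(G),\quad \norm{B^Tv}_0\le l .
\end{equation}

Hegde~\cite{hegde} studies the algorithmic cost of \eqref{eq:problem}, given an oracle that approximately projects onto $\mathrm{Range}(G)$. Two numbers govern the analysis of his algorithm, Myopic $\varepsilon$-PGD. The first is the restricted condition number $\kappa$ of $F$, which is assumed to be less than $2$. The second is the incoherence $\mu$, the largest cosine between a secant of the range and a difference of two innovations.

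When $\kappa<2$, each half of \eqref{eq:problem} is easy alone, since projected gradient descent solves it. When $\mu<1$, the sum $u+v$ determines both halves. Yet the known guarantees for the combined problem need $\mu$ to be small. This suggests the following question.
\begin{quote}
\emph{Can a sparse innovation make a well-conditioned, identifiable problem intractable for projection-based algorithms? If so, at what incoherence does this happen?}
\end{quote}

\subsection{Contributions}

We show that it can, and we locate the transition. Define
\[
\mu_2(\kappa)=\sqrt{\Big(1-\frac{\kappa}{2}\Big)\Big(1-\frac{\kappa}{3+2\sqrt2}\Big)},\qquad 1\le\kappa<2 .
\]

\textbf{Contribution I} is an algorithm that converges linearly, from any starting point, whenever $\mu<\mu_2(\kappa)$. It applies to least squares and to nonlinear convex objectives. The number of oracle calls needed to halve the error depends only on the distance to the curve. For comparison, the guarantee of~\cite{spin} for least squares requires $\mu<(2-\kappa)/(9\kappa+2)\le 1/11$, and the contraction factor stated in~\cite[Theorem 2]{hegde} lies in $[0,1)$ only if $\mu<1/5$. Our range reaches $\mu_2(1)\approx0.644$, and near $\kappa=2$ it has order $\sqrt{2-\kappa}$. Unlike the error floor in~\cite{hegde}, ours does not involve the diameter of the range.

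\textbf{Contribution II} is a matching lower bound. For $\mu>\mu_2(\kappa)$, no randomized algorithm achieves stable recovery with polynomially many projections and gradients. We also give an exponential lower bound for noiseless least squares with an explicitly known matrix. It starts exactly at the curve when $\kappa=1$, and within $4\%$ of it for every $\kappa<2$.

Both results extend to assumptions made at sparsity level $tl$, for any integer $t\ge2$. The constant $3+2\sqrt2$ then becomes $(\sqrt t+\sqrt{t-1})^2$.

\subsection{Techniques}

Each factor in $\mu_2(\kappa)^2$ belongs to one half of the model. The constant $2$ is the condition number that projected gradient descent tolerates on an arbitrary set. The constant $3+2\sqrt2$ is the one that $\ell_1$ minimization tolerates on sparse vectors; it corresponds to the restricted isometry constant $1/\sqrt2$~\cite{caizhang,davies}.

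The algorithm keeps a running average of oracle outputs and confines the innovation to an $\ell_1$ ball. An average leaves the range of $G$, and the convex hull of the range need not be incoherent at all. We therefore view the average as the mean of a random point of the range, and we add the \emph{variance} of that point to the potential function. We also write the error in the innovation as the mean of a random sparse vector. The analysis then reduces to the positivity of a $2\times2$ matrix whose determinant vanishes on the curve.

For the lower bound, the support of the innovation is a random subset of a known block of coordinates. The target in the range of $G$ is correlated with this support, and it lies between two known convex pieces of the range. The pieces are slightly tilted, so that they intercept nearly every query, however distant, without spoiling incoherence.

\section{BACKGROUND AND RELATED WORK}

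\subsection{Generative priors and model mismatch}

Bora et al.~\cite{bora} bound the number of measurements needed for recovery in $\mathrm{Range}(G)$, and Dhar et al.~\cite{dhar} do so for the model with a sparse innovation. Linear convergence with a projection oracle is studied in~\cite{shahhegde,hegde,journal}. The condition $\kappa<2$ for a single nonconvex set appears in~\cite{shahchandra,jainkar}.

\subsection{Demixing}

The closest earlier work, besides~\cite{hegde}, is the SPIN algorithm of Hegde and Baraniuk~\cite{spin}. It handles two arbitrary sets with incoherent secants, and its authors note the gap between their condition $\mu<1/11$ and the uniqueness condition $\mu<1$. Sharp thresholds for convex demixing are known when the components are randomly oriented~\cite{mccoy}. Alternating projections converge \emph{locally} under transversality and regularity assumptions~\cite{llm}. Our results are global, worst-case, and need no regularity of the range. We know of no earlier lower bound for \eqref{eq:problem} in terms of $\mu$.

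\subsection{Sharp constants in sparse recovery}

Cai and Zhang~\cite{caizhang} prove that $\ell_1$ minimization succeeds when the restricted isometry constant of order $tl$ is below $\sqrt{(t-1)/t}$, and that this is sharp. Sharpness for $t=2$ is due to Davies and Gribonval~\cite{davies}. Our Lemma~\ref{lem:cz} repackages the decomposition in the proof of~\cite{caizhang}, and the two-level vector in our lower bound has the shape of these sharpness examples. Those examples defeat $\ell_1$ minimization, whereas ours must defeat every algorithm. Liu and Barber~\cite{liubarber} determine sharp conditions for iterative thresholding.

\subsection{Oracle methods}

The update that takes a long gradient step, projects, and then averages is borrowed from Allen-Zhu et al.~\cite{blockfw}. Garber~\cite{garber} surveys such weak proximal methods and proves lower bounds for them. That theory assumes quadratic growth on a convex domain, which may fail here. Our update for the innovation is a Frank--Wolfe step~\cite{fw}. Hiding a direction from an oracle algorithm is a classical technique~\cite{ny}.

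\section{MAIN ALGORITHM AND ANALYSIS}

We write $\norm{\cdot}$ for the Euclidean norm, $U=\mathrm{Range}(G)$, and $H[x]=x^THx$. After a change of coordinates, $B=I$. The set of $s$-sparse vectors is $\Sigma_s$, and $\Thresh_l$ keeps the $l$ entries of largest magnitude.

\subsection{Definitions and assumptions}

Fix an integer $t\ge2$, and let $\cD=\{u-u'+v:\ u,u'\in U,\ v\in\Sigma_{tl}\}$. For $t=2$ this is the set of secants of the model in \eqref{eq:problem}.

\begin{definition}[Approximate projection]
An $\varepsilon$-approximate projection oracle is a map $P_G:\R^n\to U$ with $\norm{x-P_G(x)}^2\le\norm{x-u}^2+\varepsilon$ for all $x\in\R^n$ and $u\in U$.
\end{definition}

\begin{definition}[Restricted conditioning]\label{def:rsc}
The objective $F$ is $(\alpha,\beta)$-conditioned if it is convex and $C^2$, and
\[
\alpha\norm d^2\le\nabla^2F(x)[d]\le\beta\norm d^2\qquad\text{for all }x\in\R^n,\ d\in\cD .
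\]
We set $\kappa=\beta/\alpha$, assume $1\le\kappa<2$, and scale $F$ so that $\beta=1$.
\end{definition}

\begin{definition}[Incoherence]
The set $U$ is $\mu$-incoherent if $|\ip{u-u'}{v}|\le\mu\norm{u-u'}\norm v$ for all $u,u'\in U$ and $v\in\Sigma_{tl}$.
\end{definition}

\begin{remark}
The assumptions in~\cite{hegde} are written with $\mathrm{Span}(B)$, which for a basis is all of $\R^n$. We read it as the set of $l$-sparse vectors, which gives $t=2$. For least squares, Definition~\ref{def:rsc} is then exactly restricted strong convexity and smoothness over the model. For other objectives it asks for more, namely convexity and curvature bounds at every base point. It holds for the single-index losses $\sum_i(\Theta(a_i^Tx)-y_ia_i^Tx)$ when $\Theta''$ lies between positive constants and the design is a restricted isometry on $\cD$, provided that the resulting $\kappa$ is below $2$.
\end{remark}

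The target is $x^*=u^*+v^*$ with $u^*\in U$ and $v^*\in\Sigma_l$. We put $g^*=\nabla F(x^*)$ and measure noise by any $\gamma$ such that $|\ip{g^*}{d}|\le\gamma\norm d$ on $\cD$; for instance, $\gamma=\norm{g^*}$. The error of a pair is
\[
\err(u,v)=\big(\norm{u-u^*}^2+\norm{v-v^*}^2\big)^{1/2}.
\]
Finally, define
\[
\kappa_t=(\sqrt t+\sqrt{t-1})^2,\qquad \mu_t(\kappa)=\sqrt{(1-\kappa/2)(1-\kappa/\kappa_t)} .
\]

\subsection{Contribution I: Linear convergence below the curve}

Suppose that $\mu<\mu_t(\kappa)$, and set
\[
\lambda=\frac{\mu_t(\kappa)^2-\mu^2}{6}\le\frac1{12},\qquad \Lambda=\frac6\lambda .
\]
Algorithm~\ref{alg:main} runs in epochs, each of which halves a bound $D$ on the error. An epoch tries a short list of guesses $R$ for $\norm{v^*}_1$. As in Myopic $\varepsilon$-PGD, each inner iteration uses one gradient, shared by both blocks, and one projection. If $U$ has diameter $\Delta$, one may start from $u_0=P_G(0)$, $v_0=0$ and any $D_0\ge\Delta+\norm{v^*}$.

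\begin{algorithm}[t]
\caption{\textsc{Averaged Myopic $\varepsilon$-PGD}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $(u_0,v_0)\in U\times\Sigma_l$, $D_0\ge\err(u_0,v_0)$, parameters $\Lambda,\eta,M,T,E$
\State $D\gets D_0$
\For{each of $E$ epochs}
  \For{$i=-2M,\dots,2M$}
    \State $R\gets\norm{v_0}_1+i\sqrt l\,D/M$
    \State $\cC\gets\{v:\norm v_1\le R,\ \norm{v-v_0}\le D\}$; skip this $i$ if $\cC$ is empty
    \State $\bar u\gets u_0$;\quad $\bar v\gets$ any point of $\cC$
    \For{each of $T$ iterations}
      \State $g\gets\nabla F(\bar u+\bar v)$
      \State $u^+\gets P_G(\bar u-\Lambda g)$;\quad $v^+\gets\argmin_{v\in\cC}\ip gv$
      \State $(\bar u,\bar v)\gets(1-\eta)(\bar u,\bar v)+\eta(u^+,v^+)$
    \EndFor
    \State record the candidate $(P_G(\bar u),\Thresh_l(\bar v))$
  \EndFor
  \State $(u_0,v_0)\gets$ the pair with least $F(u+v)$ among $(u_0,v_0)$ and the candidates
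  \State $D\gets D/2$
\EndFor
\State \textbf{Output:} $(\hat u,\hat v)\gets(u_0,v_0)$
\end{algorithmic}
\end{algorithm}

Throughout this subsection, $C$ denotes a quantity bounded by a universal polynomial in $1/\lambda$. It may change from line to line, and it does not depend on $\eta$, $M$ or $T$.

\begin{theorem}\label{thm:upper}
Let $F$ be $(1/\kappa,1)$-conditioned and let $U$ be $\mu$-incoherent, with $\mu<\mu_t(\kappa)$. There is a choice of $M$, $T$ and $1/\eta$, polynomial in $1/\lambda$, for which Algorithm~\ref{alg:main} satisfies
\[
\err(\hat u,\hat v)\le\max\big\{2^{-E}D_0,\ C(\gamma+\sqrt\varepsilon)\big\},\qquad
F(\hat u+\hat v)-F(x^*)\le2\err(\hat u,\hat v)^2+\gamma^2 .
\]
\end{theorem}

The proof uses two lemmas. All random vectors in them take finitely many values.

\begin{lemma}[after \cite{caizhang}]\label{lem:cz}
Let $\omega\ge0$, let $\norm v_1\le\norm{v^*}_1+\sqrt l\,\omega$, and put $b=v-v^*$. There are random vectors $p,q$ such that:
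\begin{enumerate}
\item[(i)] $p$, $q$ and $p-q$ lie in $\Sigma_{tl}$, the sum $p+q$ is deterministic, and $\E(p-q)=b$;
\item[(ii)] $\norm q\le\norm p$ and $\norm q^2\le\norm p^2/\kappa_t+\omega\norm p+\omega^2$;
\item[(iii)] $\norm{p-q}\le\min\{2\norm p,\ 2\norm b+\omega\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the support of $v^*$, and let $\tau=(\norm{b_S}+\omega)/((t-1)\sqrt l)$. The triangle inequality gives
\[
\norm{b_{S^c}}_1\le\norm{b_S}_1+\sqrt l\,\omega\le(t-1)l\tau .
\]
Hence some number $j\le(t-1)l$ of the entries of $b_{S^c}$ exceed $\tau$ in magnitude. Let $b_0$ be the restriction of $b$ to $S$ and these $j$ coordinates. On the remaining coordinates, $b-b_0$ lies in the polytope
\[
\{z:\ \norm z_\infty\le\tau,\ \norm z_1\le((t-1)l-j)\tau\},
\]
whose vertices have at most $(t-1)l-j$ nonzero entries. So $b-b_0=\E z$ for a random vertex $z$. The supports of $b_0$ and $z$ are disjoint and have total size at most $tl$.

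Put $s=\sqrt{t/(t-1)}\in(1,\sqrt2]$. Then $\kappa_t=(s+1)/(s-1)$ and
\[
\norm z^2\le(t-1)l\tau^2\le(s^2-1)(\norm{b_0}+\omega)^2 .
\]
Define $p=\frac12((s+1)b_0+z)$ and $q=\frac12((s-1)b_0-z)$. Then $p+q=sb_0$ and $p-q=b_0+z$. This gives (i), (iii), and $\max\{\norm q,\norm{b_0}\}\le\norm p$. Finally,
\[
4(\kappa_t\norm q^2-\norm p^2)=-2(s+1)\norm{b_0}^2+\frac{2}{s-1}\norm z^2\le2(s+1)(2\omega\norm{b_0}+\omega^2).
\]
Dividing by $4\kappa_t$ and using $s-1\le1$ gives (ii).
\end{proof}

Call a matrix $H\succeq0$ \emph{admissible} if $\alpha\norm d^2\le H[d]\le\norm d^2$ on $\cD$. Hessians of $F$ and their averages are admissible, and $H[\cdot]^{1/2}$ is a seminorm. The curve enters through the next lemma.

\begin{lemma}\label{lem:key}
Let $u$ be a random point of $U$ with mean $\bar u$ and variance $\sigma^2=\E\norm{u-\bar u}^2$. Let $v,\omega,p,q$ be as in Lemma~\ref{lem:cz}. Put
\[
a=u-u^*,\quad \bar a=\E a,\quad w=\bar u+v-x^*,\quad r_u^2=\E\norm a^2,\quad r_v^2=\E\norm p^2,\quad N^2=r_u^2+r_v^2 .
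\]
Then $|\ip{g^*}{w}|\le3\gamma N$, and every admissible $H$ satisfies
\begin{equation}\label{eq:key}
\frac\lambda2N^2\le\frac{\sigma^2-\norm{\bar a}^2}{2}+\frac5\lambda H[w]+\frac2\lambda\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $u$ independent of $(p,q)$. We have $w=\E(a+p-q)$ and $a+p-q\in\cD$. Thus $|\ip{g^*}{w}|\le\gamma(r_u+2r_v)\le3\gamma N$.

We bound $\E H[a+p]$ from both sides. Since $a+p\in\cD$, incoherence gives
\[
\E H[a+p]\ge\alpha(r_u^2+r_v^2-2\mu r_ur_v).
\]
Write $\Var_H X=\E H[X]-H[\E X]$ and $h=H[w]^{1/2}$. If $u'$ is an independent copy of $u$, then $\Var_Ha=\frac12\E H[u-u']\le\sigma^2$. Since $p+q$ is deterministic, $\Var_Hp=\Var_Hq$. Also $\E(a+p)=w+\E q$. Therefore
\begin{align*}
\E H[a+p]&=\Var_Ha+\Var_Hq+H[w+\E q]\\
&=\Var_Ha+\E H[q]+h^2+2\E\ip{Hw}{q}\\
&\le\sigma^2+r_v^2/\kappa_t+\omega r_v+\omega^2+h^2+2hr_v ,
\end{align*}
by Lemma~\ref{lem:cz}(ii). From $r_u^2=\sigma^2+\norm{\bar a}^2$ we get $\sigma^2=\frac12r_u^2+\frac12(\sigma^2-\norm{\bar a}^2)$. Combining the two bounds,
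\[
\begin{pmatrix}r_u\\ r_v\end{pmatrix}^{T}
\begin{pmatrix}\alpha-\frac12&-\alpha\mu\\-\alpha\mu&\alpha-\frac1{\kappa_t}\end{pmatrix}
\begin{pmatrix}r_u\\ r_v\end{pmatrix}
\le\frac{\sigma^2-\norm{\bar a}^2}{2}+h^2+\omega^2+(2h+\omega)r_v .
\]
The matrix has determinant $\alpha^2(\mu_t(\kappa)^2-\mu^2)\ge\frac32\lambda$ and trace in $(0,\frac32]$. So the left side is at least $\lambda N^2$. Now use $(2h+\omega)r_v\le\frac\lambda2r_v^2+(4h^2+\omega^2)/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an epoch that starts with $\err(u_0,v_0)\le D$, and put $\omega=D/M$.

\emph{Step 1: a good radius.} Since $\norm{v_0-v^*}_1\le\sqrt{2l}\,D$, one of the radii satisfies $\norm{v^*}_1\le R\le\norm{v^*}_1+\sqrt l\,\omega$. We analyze the inner loop for this $R$. Here $v^*\in\cC$, and every $v\in\cC$ satisfies the hypothesis of Lemma~\ref{lem:cz} with $\norm{v-v^*}\le2D$. By parts (i) and (iii) of that lemma, for every admissible $H$,
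\begin{equation}\label{eq:C}
H[v-v^*]^{1/2}\le5D,\qquad|\ip{g^*}{v-v^*}|\le5\gamma D\qquad(v\in\cC).
\end{equation}

\emph{Step 2: the potential.} The iterate $\bar u$ is the mean of a distribution on $U$. This distribution starts as the point mass at $u_0$, and each iteration mixes in the point mass at $u^+$ with weight $\eta$. We use the notation of Lemma~\ref{lem:key} for this distribution and $v=\bar v$, and we define
\[
J=\Lambda\big(F(\bar u+\bar v)-F(x^*)\big)+\sigma^2/2 .
\]
By \eqref{eq:C} and Taylor's theorem, initially $J\le\Lambda(6\gamma D+18D^2)$.

Let $\delta=u^+-\bar u+v^+-\bar v$. One iteration changes the variance to $(1-\eta)\sigma^2+\eta(1-\eta)\norm{u^+-\bar u}^2$. So, for some admissible $H'$, the new potential $J^+$ satisfies
\[
\frac{J^+-J}{\eta}\le\Lambda\ip g\delta+\frac12\norm{u^+-\bar u}^2-\frac{\sigma^2}2+\frac{\Lambda\eta}{2}H'[\delta].
\]
Comparing $u^+$ with $u^*$, and $v^+$ with $v^*$, gives
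\begin{equation}\label{eq:oracle}
\norm{u^+-\bar u+\Lambda g}^2\le\norm{\bar a-\Lambda g}^2+\varepsilon,\qquad\ip g{v^+}\le\ip g{v^*}.
\end{equation}
Expanding the squares, we get
\[
\frac{J^+-J}{\eta}\le-\Lambda\ip gw-\frac{\sigma^2-\norm{\bar a}^2}{2}+\frac\varepsilon2+\frac{\Lambda\eta}{2}H'[\delta].
\]
Now $g=g^*+Hw$ for the admissible matrix $H=\int_0^1\nabla^2F(x^*+sw)\,ds$. Put $h=H[w]^{1/2}$. Lemma~\ref{lem:key} and $\Lambda=6/\lambda$ yield
\begin{equation}\label{eq:descent}
\frac{J^+-J}{\eta}\le-\frac\lambda2N^2-\frac{h^2}\lambda+3\Lambda\gamma N+\frac{2\omega^2}\lambda+\frac\varepsilon2+\frac{\Lambda\eta}{2}H'[\delta].
\end{equation}

\emph{Step 3: the curvature term.} Let $a^+=u^+-u^*\in\cD$. The first inequality in \eqref{eq:oracle} can be rewritten as
\[
\norm{a^+}^2\le2\ip{a^+}{\bar a-\Lambda g}+\varepsilon\le2\norm{a^+}(N+\Lambda h+\Lambda\gamma)+\varepsilon .
\]
Thus $\norm{a^+}\le2(N+\Lambda h+\Lambda\gamma)+\sqrt\varepsilon$. We also have $H'[\bar a]^{1/2}\le\E\norm a\le N$. Together with \eqref{eq:C}, this gives
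\[
H'[\delta]\le(3N+2\Lambda h+2\Lambda\gamma+\sqrt\varepsilon+10D)^2\le45N^2+20\Lambda^2(h^2+\gamma^2)+5\varepsilon+500D^2 .
\]
Require $\eta\le\lambda^2/5000$, so that $\frac{45}2\Lambda\eta\le\frac\lambda8$ and $10\Lambda^3\eta\le\frac1{2\lambda}$. Use $3\Lambda\gamma N\le\frac\lambda8N^2+C\gamma^2$. With $\mathcal E=\gamma^2+\varepsilon+\omega^2+\eta D^2$, inequality \eqref{eq:descent} becomes
\[
\frac{J^+-J}{\eta}\le-\frac\lambda4N^2-\frac{h^2}{2\lambda}+C\mathcal E .
\]
By convexity, $F(\bar u+\bar v)-F(x^*)\le\ip gw\le h^2+3\gamma N$. Hence $J\le\Lambda h^2+N^2+C\gamma^2$, and
\[
J^+\le(1-\eta\lambda/6)J+C\eta\mathcal E .
\]
After $T$ iterations, therefore, $J\le C(e^{-\eta\lambda T/6}D^2+\mathcal E)$.

\emph{Step 4: rounding.} At the last iterate, write $F(\bar u+\bar v)-F(x^*)=\ip{g^*}w+\frac12H''[w]$ with $H''$ admissible. Applying \eqref{eq:key} to $H''$ gives
\[
\frac\lambda2N^2\le\sigma^2+\Lambda H''[w]+\frac{2\omega^2}\lambda\le2J+6\Lambda\gamma N+\frac{2\omega^2}\lambda .
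\]
So $N^2\le C(e^{-\eta\lambda T/6}D^2+\mathcal E)$. The candidate satisfies
\[
\norm{P_G(\bar u)-u^*}\le2\norm{\bar a}+\sqrt\varepsilon\le2r_u+\sqrt\varepsilon,\qquad
\norm{\Thresh_l(\bar v)-v^*}\le2\norm{\bar v-v^*}\le4r_v .
\]
Choose $M$ and $1/\eta$, and then $T$, to be large enough polynomials in $1/\lambda$. The candidate then has error at most $D/16+C(\gamma+\sqrt\varepsilon)$.

\emph{Step 5: selection.} For $(u,v)\in U\times\Sigma_l$, the vector $d=u+v-x^*$ lies in $\cD$. Since $\mu<3/4$ and $\alpha>1/2$,
\begin{equation}\label{eq:sandwich}
\tfrac14\err(u,v)^2\le\norm d^2\le2\err(u,v)^2,\qquad
\tfrac14\norm d^2-\gamma\norm d\le F(u+v)-F(x^*)\le\tfrac12\norm d^2+\gamma\norm d .
\end{equation}
This proves the claim about $F$. It also shows that if a second pair has $F(u'+v')\le F(u+v)$, then $\norm{d'}\le\sqrt2\norm d+4\gamma$, and so
\begin{equation}\label{eq:select}
\err(u',v')\le4\err(u,v)+8\gamma .
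\end{equation}
Thus the epoch ends with error at most $D/4+\tau$, where $\tau=C(\gamma+\sqrt\varepsilon)$. While $D\ge4\tau$, this is at most $D/2$, so the next epoch starts with a valid bound. When $D$ first falls below $4\tau$, the current pair has error below $4\tau$. The objective never increases from one epoch to the next, so by \eqref{eq:select} all later pairs have error at most $16\tau+8\gamma$.
\end{proof}

\begin{corollary}
If $\mu<\mu_t(\kappa)$, then error $\nu+C(\gamma+\sqrt\varepsilon)$ is reached with $\mathrm{poly}(1/\lambda)\cdot\log(2+D_0/\nu)$ calls to $P_G$, $F$ and $\nabla F$.
\end{corollary}

The algorithm does not need to know $\gamma$ or $\varepsilon$. The minimization over $\cC$ is an explicit convex program and makes no oracle calls. An additive error of $\omega^2$ in its value is absorbed into $\mathcal E$.

\begin{remark}
Myopic $\varepsilon$-PGD with its step size $1/\beta$ does not reach the curve. For $F(x)=\frac12\norm{x-x^*}^2$, it iterates $(u,v)\mapsto(P_G(x^*-v),\Thresh_l(x^*-u))$ from $(0,0)$. Take $l=1$, $t=2$ and $n=14$. Let $f$ and $f'$ be constant unit vectors on coordinates $3$--$8$ and $9$--$14$, respectively. Put $u^*=-e_1+e_2+2f$ and $v^*=2e_1$, and let $U$ be the polygonal path through $0,\ 3f',\ u^*+3f',\ u^*$. No coordinate carries more than $1/6$ of the squared norm of a secant, so $\mu=1/\sqrt3<\mu_2(1)$. With exact projections and unfavorable tie-breaking, the iterates alternate forever between $(u^*,e_2)$ and $(0,v^*)$.
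\end{remark}

\subsection{Contribution II: Hardness above the curve}

We now allow any randomized algorithm with unlimited computation. It sees $G$ only through an exact projection oracle, and it may query $F$ and $\nabla F$ anywhere in $\R^n$. For least squares we use the slightly higher curve
\[
\tilde\mu_t(\kappa)^2=\frac{1-\kappa/2}{1+\kappa/(\kappa_t-1)}
=\mu_t(\kappa)^2\Big(1-\frac{\kappa(\kappa-1)}{\kappa_t(\kappa_t-1)}\Big)^{-1}.
\]
Note that $\tilde\mu_t(1)=\mu_t(1)$ and $\tilde\mu_t(\kappa)\le1.04\,\mu_t(\kappa)$.

\begin{theorem}\label{thm:lower}
Fix $t\ge2$, $\kappa\in[1,2)$ and $\mu\in(\mu_t(\kappa),1)$. Implied constants depend only on these. There is $\xi_0>0$ such that, for all large $l$ and all $\xi\in(0,\xi_0]$, there is a random instance with the following properties. The network $G$ has two hidden ReLU layers, its latent dimension and hidden widths are $O(l)$, and $n=O(l^2)$. Its range is $\mu$-incoherent and has diameter at most $10$. The objective is $(1/\kappa,1)$-conditioned, and $\norm{v^*}\le2$. Moreover:
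\begin{enumerate}
\item[(a)] $\norm{\nabla F(x^*)}\le10\xi$, and any algorithm making $Q$ oracle calls finds $\hat u$ with $\norm{\hat u-u^*}\le1/2$ with probability at most $O(l)\,(Q+1)\,e^{-\xi^2l/4}$.
\item[(b)] If $\mu>\tilde\mu_t(\kappa)$, the same bound holds with $F(x)=\frac12\norm{Ax-Ax^*}^2$, where $A$ and $Ax^*$ are deterministic and given to the algorithm. If $\kappa=1$, then $A=I$.
\end{enumerate}
\end{theorem}

We use one external result, due to Figiel, Lindenstrauss and Milman~\cite{flm}: in $\R^m$ there are $O(m)$ vectors $z_i$ with $\norm x\le\sum_i|\ip{z_i}{x}|\le2\norm x$ for all $x$. Equivalently, the zonotope $\sum_i[-z_i,z_i]$ lies between the centered balls of radii $1$ and $2$.

\begin{proof}
Let $\theta=1-1/\kappa_t$. If $\kappa=1$, it suffices to prove (b), and we set $\kappa'=1$ and $\mu'=\sqrt{\theta/2}=\mu_t(1)$. Otherwise, choose $\kappa'\in(1,\kappa)$ so that $\mu'<\mu$, where $\mu'=\mu_t(\kappa')$ in case (a) and $\mu'=\tilde\mu_t(\kappa')$ in case (b). Define
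\[
c=\mu'\sqrt{2/\theta},\qquad \rho=\begin{cases}(2-\kappa')/c&\text{in case (a)},\\ c&\text{in case (b)}.\end{cases}
\]
Then $0<c\le1$, with equality only if $\kappa=1$. In case (a), $c^2=(2-\kappa')(\kappa_t-\kappa')/(\kappa_t-1)\ge(2-\kappa')^2$. So $0<\rho\le1$ in both cases.

Let $\zeta\in(0,1/4)$ be a sufficiently small constant, and set $\xi_0=\zeta^2$. The constants in terms $O(\zeta)$ do not depend on $\zeta$.

\emph{Step 1: coordinates.} Let $n_0=\lceil l/(1-\sqrt{1-1/t})\rceil\ge tl$ and $\pi=l/n_0\le1/2$. After the first $n_0$ coordinates, place $4n_0+1$ blocks of $\lceil tl/\zeta^2\rceil$ coordinates each. Let $Z$ be the space of vectors that vanish on the first $n_0$ coordinates and are constant on each block. Then
\begin{equation}\label{eq:dense}
|\ip zv|\le\zeta\norm z\norm v\qquad(z\in Z,\ v\in\Sigma_{tl}).
\end{equation}
Split $Z$ orthogonally as $\R e\oplus Z_1\oplus Z_2\oplus Z_3$, with $\norm e=1$ and dimensions $1,n_0,2n_0,n_0$. Let $W=\R^{n_0}\oplus Z_1$, and fix a linear isometry $L:W\to Z_2$.

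\emph{Step 2: the target.} Draw independently a uniform $l$-subset $S$ of the first $n_0$ coordinates and unit vectors $f_1\in Z_1$, $f_3\in Z_3$. The latter have independent uniform entries $\pm n_0^{-1/2}$ in fixed orthonormal bases. Define
\[
b=\frac{\mathbf 1_S-\pi\mathbf 1}{\sqrt{l(1-\pi)}},\qquad
u^*=-cb+\sqrt{1-c^2}\,f_1,\qquad
v^*=\frac{\rho\,\mathbf 1_S}{\sqrt{l(1-\pi)}},
\]
where $\mathbf 1$ is the all-ones vector of $\R^{n_0}$. Both $b$ and $u^*$ are unit vectors, and $\norm{v^*}\le2$. We have $x^*=y+w$, where $y=v^*-\rho b$ is deterministic and $w=u^*+\rho b$.

The squares of the $tl$ largest entries of $b$ sum to $\theta_l=1-\pi+(t-1)\pi^2/(1-\pi)$. As $l\to\infty$, this tends to $2\sqrt{t(t-1)}-2(t-1)=\theta$. Take $l$ large enough that $\theta_l\le\theta+\zeta$.

\emph{Step 3: the network.} Fix zonotopes with $O(l)$ generators: $K\subset W$ between the balls of radii $1$ and $2$, and $K'\subset Z_3$ between the balls of radii $2$ and $4$. Put $\bar e=(1-\zeta)e$, and define the deterministic sets
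\[
U_\pm=\{\pm(\bar e+\zeta Lx)+\zeta^2x+x':\ x\in K,\ x'\in K'\}.
\]
Let $\Gamma:\R\to\R^n$ be the piecewise linear path that visits
\[
\bar e,\quad \bar e+2f_3,\quad u^*+2f_3,\quad u^*,\quad u^*+2f_3,\quad -\bar e+2f_3,\quad -\bar e
\]
at times $0,1,\dots,6$ and is constant outside $[0,6]$. Its first and last segments lie in $U_+$ and $U_-$. Set $U=U_+\cup U_-\cup\Gamma(\R)$. Every point of $U$ has norm at most $5$.

To realize $U$ as a range, write $U_\pm=\pm\bar e+\Psi_\pm[-1,1]^{O(l)}$ for suitable matrices $\Psi_\pm$. For $r\ge0$, the coordinatewise map $\clip(z,r)=(z+r)_+-(z-r)_+-r$ truncates $z$ to $[-r,r]$. Then
\[
G(s,z,z')=\Gamma(s)+\Psi_+\clip\big(z,\,(-s)_+-(-s-1)_+\big)+\Psi_-\clip\big(z',\,(s-6)_+-(s-7)_+\big)
\]
is a network of the stated size, and its range is $U$.

\emph{Step 4: incoherence.} We claim that every secant $d\in U-U$ can be written as
\begin{equation}\label{eq:secant}
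d=\vartheta u^*+g+r,\qquad g\in\R e\oplus Z_2\oplus Z_3,\qquad\norm g\ge|\vartheta|,\qquad\norm r\le2\zeta\norm g .
\end{equation}
Its endpoints have the form $(1-|s_i|)u^*+s_i\bar e+s_i\zeta Lx_i+\zeta^2x_i+x_i'$ for $i=1,2$. Here $|s_i|\le1$, $x_i\in K$, $x_i'\in Z_3$, and $x_i=0$ unless $|s_i|=1$. Take $\vartheta=|s_2|-|s_1|$ and
\[
g=(s_1-s_2)e+\zeta L(s_1x_1-s_2x_2)+x_1'-x_2',\qquad r=-\zeta(s_1-s_2)e+\zeta^2(x_1-x_2).
\]
Then $\norm g\ge|s_1-s_2|\ge|\vartheta|$. If $|s_1-s_2|=2$, then $\zeta\norm{x_1-x_2}\le4\zeta\le\norm g$. Otherwise $\norm{s_1x_1-s_2x_2}=\norm{x_1-x_2}$, and again $\zeta\norm{x_1-x_2}\le\norm g$. This proves \eqref{eq:secant}.

In particular, $\norm d\ge(1-2\zeta)(\vartheta^2+\norm g^2)^{1/2}\ge(1-2\zeta)\sqrt2\,|\vartheta|$. For $v\in\Sigma_{tl}$, \eqref{eq:dense} now gives
\[
|\ip dv|\le c|\vartheta||\ip bv|+O(\zeta)\norm d\norm v\le\big(c\sqrt{\theta/2}+O(\zeta)\big)\norm d\norm v=(\mu'+O(\zeta))\norm d\norm v .
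\]
For small $\zeta$, the incoherence is therefore at most $\min\{\mu,3/4\}$.

\emph{Step 5: the objective.} Consider $d+v\in\cD$, with $d$ as in \eqref{eq:secant}. By Step 4, $\norm d^2+\norm v^2\le4\norm{d+v}^2$. Split $v=v_1+v_2+v_3$, where $v_1\in\R^{n_0}$, $v_2\in Z$, and $v_3$ is orthogonal to both spaces. By \eqref{eq:dense}, $\norm{v_2}\le\zeta\norm v$. Put $\chi=\ip b{v_1}$, so that $\chi^2\le\theta_l\norm{v_1}^2$. Up to an error of norm $O(\zeta)\norm{d+v}$, the vector $d+v$ equals
\[
\tilde d=\vartheta u^*+\chi b+d_\perp,\qquad d_\perp=g+(v_1-\chi b)+v_3 .
\]
Here $d_\perp$ is orthogonal to $b$ and to $Z_1$. Since $1/\theta-1=1/(\kappa_t-1)$,
\begin{equation}\label{eq:perp}
\norm{d_\perp}^2\ge\vartheta^2+\Big(\frac1{\theta_l}-1\Big)\chi^2\ge(1-O(\zeta))\Big(\vartheta^2+\frac{\chi^2}{\kappa_t-1}\Big).
\end{equation}

\emph{Case (b).} If $\kappa=1$, then $w=0$ and we take $A=I$. Otherwise, let $A$ be the orthogonal projection onto $Z_1^\perp$. Since $w\in Z_1$, the data $Ax^*=Ay$ are deterministic. We have $\norm{\tilde d}^2-\norm{A\tilde d}^2=(1-c^2)\vartheta^2$. Using \eqref{eq:perp} and minimizing over $\chi$,
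\[
\norm{A\tilde d}^2=(\chi-c\vartheta)^2+\norm{d_\perp}^2\ge(1-O(\zeta))(1+c^2/\kappa_t)\vartheta^2 .
\]
The choice of $c$ gives $1+(1-c^2)/(1+c^2/\kappa_t)=\kappa'$. Hence $\norm{A(d+v)}^2\ge(1/\kappa'-O(\zeta))\norm{d+v}^2$, and $F$ is $(1/\kappa,1)$-conditioned for small $\zeta$.

\emph{Case (a).} Here $c<1$, so $u^*$ and $b$ span a plane and $0<\norm w\le\sqrt2$. Let $\hat w=w/\norm w$. For $x=\vartheta u^*+\chi b$ in this plane, the choice of $c$ and $\rho$ gives the identity
\[
\mathcal Q(x):=\norm x^2-(\kappa'-1)\Big(\vartheta^2+\frac{\chi^2}{\kappa_t-1}\Big)=\frac{\kappa_t-\kappa'}{\kappa_t-1}(\chi-\rho\vartheta)^2 .
\]
So $\mathcal Q$ is unchanged when a multiple of $w$ is added to $x$. Consequently,
\[
\mathcal Q(x)=\mathcal Q(x-\ip{\hat w}x\hat w)\le\norm x^2-\ip{\hat w}x^2 .
\]
With \eqref{eq:perp}, this yields $\ip{\hat w}{\tilde d}^2\le(\kappa'-1+O(\zeta))\norm{d_\perp}^2$. Since $\norm{\tilde d}^2\ge\ip{\hat w}{\tilde d}^2+\norm{d_\perp}^2$, we conclude that
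\begin{equation}\label{eq:rip}
(I-\hat w\hat w^T)[d+v]\ge(1/\kappa'-O(\zeta))\norm{d+v}^2 .
\end{equation}

A quadratic with this Hessian would reveal $\hat w$ through its gradient, so we modify it. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(s)=\min\{1,s/\xi\}$ for $s\ge0$. Then $s-\xi\le\psi'(s)\le s_+$. With $\varphi(x)=\sqrt{1+\norm x^2}$, define
\[
\Phi(x)=\frac{1+3\xi}{2}\norm x^2-\psi\big(\ip{\hat w}x-\xi\varphi(x)\big),\qquad F(x)=\frac{\Phi(x-y)}{1+4\xi}.
\]
We have
\[
\nabla^2\Phi=(1+3\xi)I-\psi''\cdot(\hat w-\xi\nabla\varphi)(\hat w-\xi\nabla\varphi)^T+\xi\psi'\,\nabla^2\varphi .
\]
Since $\norm{\nabla\varphi}\le1$, the rank-one matrix is at most $\hat w\hat w^T+3\xi I$. Since $0\le\psi'\le\norm x$ and $0\preceq\nabla^2\varphi\preceq I/\varphi$, the last term lies between $0$ and $\xi I$. Therefore
\[
I-\hat w\hat w^T\preceq\nabla^2\Phi\preceq(1+4\xi)I .
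\]
So $F$ is convex, and by \eqref{eq:rip} it is $(1/\kappa,1)$-conditioned for small $\zeta$. At $x=w$ we have $0\le\norm w-\psi'\le(1+\sqrt3)\xi$. Hence $\norm{\nabla F(x^*)}\le4\xi\norm w+(1+\sqrt3)\xi\le10\xi$.

\emph{Step 6: most queries reveal nothing.} Let $z_W$ and $z_3$ be the components of $z\in\R^n$ in $W$ and $Z_3$. Call $z$ \emph{blind} if
\[
|\ip zb|,\ |\ip z{f_1}|\le\tfrac\xi2\norm{z_W}\qquad\text{and}\qquad|\ip z{f_3}|\le\tfrac\xi2\norm{z_3}.
\]
Fix $z$. By Hoeffding's inequality, the conditions on $f_1$ and $f_3$ each fail with probability at most $2e^{-\xi^2n_0/8}$. If the entries of $\mathbf 1_S$ were independent Bernoulli$(\pi)$ variables, the condition on $b$ would fail with probability at most $2e^{-\xi^2l(1-\pi)/2}$. Our $S$ is obtained by conditioning on the most likely cardinality $l$, an event of probability at least $1/(n_0+1)$. Thus
\begin{equation}\label{eq:blind}
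\Pr[z\text{ is not blind}]\le(2n_0+6)\,e^{-\xi^2l/4}.
\end{equation}

In case (a), if $z-y$ is blind, then $\ip{\hat w}{z-y}<\xi\varphi(z-y)$. So near $z$ the function $F$ equals the deterministic quadratic $F_0(x)=\frac{1+3\xi}{2(1+4\xi)}\norm{x-y}^2$. In case (b), put $F_0=F$.

Next we show that if $z$ is blind, then its nearest points in $U$ lie in $U_+\cup U_-$. Nearest points maximize the score $2\ip zu-\norm u^2$. By orthogonality, the best score on $U_+\cup U_-$ is $m_0+m_3$. Here $m_3$ is the best score on $K'$, and $m_0$ is the best score among the points with $x'=0$.

Take $x=z_W/\norm{z_W}$, or $x=0$ if $z_W=0$, and choose the sign that makes $\pm\ip z{\bar e+\zeta Lx}$ nonnegative. Since $|\ip z{u^*}|\le\xi\norm{z_W}\le\zeta^2\norm{z_W}$,
\[
m_0\ge2\zeta^2\norm{z_W}-(1-\zeta)^2-\zeta^2-\zeta^4>2\ip z{u^*}-1 .
\]
Since $sf_3\in K'$ for $0\le s\le2$, every point $u^*+sf_3$ of the path has score below $m_0+m_3$.

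The other points of $U$ outside $U_+\cup U_-$ have the form $u+2f_3$, where $u$ is a convex combination of $u^*$ and $\pm\bar e$. Taking $x=0$ shows that $m_0>\pm2\ip z{\bar e}-1$, so $2\ip zu<m_0+1$. Also $m_3\ge2\norm{z_3}-1$, so the score of $2f_3$ is $4\ip z{f_3}-4\le m_3-3$. These points, too, have score below $m_0+m_3$.

\emph{Step 7: conclusion.} Fix a deterministic exact projection $P_0$ onto $U_+\cup U_-$. Let $P_G$ be an exact projection onto $U$ that returns $P_0(z)$ whenever this is a nearest point. Fix the coins of the algorithm, and run it with the oracles $P_0$ and $F_0$. Its queries and its output $\hat u$ do not depend on $(S,f_1,f_3)$.

Apply \eqref{eq:blind} to each projection query $z$, to $z-y$ for each objective query $z$, and to $\hat u$. Except with probability $O(l)(Q+1)e^{-\xi^2l/4}$, all of these vectors are blind. In that event, Step 6 shows by induction that the run with the true oracles is the same run. Its output satisfies
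\[
\norm{\hat u-u^*}^2\ge\norm{\hat u}^2-2\xi\norm{\hat u}+1\ge1-\xi^2>1/4 .
\]
Averaging over the coins completes the proof.
\end{proof}

By \eqref{eq:sandwich}, when $\xi_0$ is small, any feasible pair with $\norm{\hat u-u^*}>1/2$ also has an objective gap bounded below by a constant. Taking $\xi=l^{-1/4}$ in (a) and $\xi=\xi_0$ in (b) gives the following.

\begin{corollary}
Fix $t\ge2$ and $1\le\kappa<2$. If $\mu>\mu_t(\kappa)$, then reaching error $O(\gamma)$ with constant probability takes $e^{\Omega(\sqrt l)}$ oracle calls on instances with $\varepsilon=0$, $D_0=O(1)$ and $\gamma=10\,l^{-1/4}$. If $\mu<\mu_t(\kappa)$, then $O(\log l)$ calls suffice for such instances.

For $t=2$ and a fully observed noiseless signal, $O(\log(2+D_0/\nu))$ exact projections give error $\nu$ when $\mu<\sqrt{\sqrt2-1}$. When $\mu>\sqrt{\sqrt2-1}$, error $1/2$ can require $e^{\Omega(l)}$ projections.
\end{corollary}

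\section{DISCUSSION}

A sparse innovation has an algorithmic cost that is not visible in identifiability or in the condition number. For $\mu_2(\kappa)<\mu<1$, each component alone can be recovered at a linear rate, and their sum determines them stably. Still, projections onto the range of the network do not suffice to separate them. Stronger assumptions on the sparse side help only up to a point: as $t\to\infty$, the threshold rises to $\sqrt{1-\kappa/2}$, which is at most $1/\sqrt2$.

Several cases remain open. We do not treat points exactly on the curve, and we have not optimized the polynomial dependence on $1/\lambda$. For $\kappa>1$, the instances that match the curve use a non-quadratic objective and a small nonzero $\gamma$. For noiseless least squares with a known matrix, we locate the threshold only between $\mu_t(\kappa)$ and $\tilde\mu_t(\kappa)$. Theorem~\ref{thm:lower} applies to the larger class of nonconvex objectives with restricted strong convexity and smoothness, but Theorem~\ref{thm:upper} uses convexity, so the threshold for that class could be lower.

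Finally, the lower bound concerns algorithms that use the network only through its projection oracle, and it uses a specially built network. It would be useful to identify properties of trained networks under which recovery remains possible above the curve.

\end{document}
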